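# The Sample Complexity of Recommendation in Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommender systems often model each user as a mixture of a few latent clusters of items. Kleinberg and Sandler (2004) showed that, in this model, an algorithm can nearly match a recommender that knows every user's preferences. They assumed a non-degenerate user population, and they left open whether this is needed and whether polynomially much data suffices. We settle both questions. Suppose that $m$ users each make $s$ selections among $n$ items, and that the $k$ clusters have $\ell^1$-independence $\Gamma$ and imbalance $\rho$. Let $s_*=k^3\rho^2/(\Gamma\varepsilon)^2$. We give a polynomial-time algorithm that earns a $1-\varepsilon$ fraction of the optimal utility, for every population, once
$$s\gtrsim s_*,\qquad ms\gtrsim \varepsilon^{-2}kn\log n,\qquad ms^2\gtrsim n s_*^2 .$$
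For large catalogues, we prove that the first two conditions are necessary up to absolute constants. So is the third when $\Gamma\le k^{-1/2}$.

## 1 Introduction

A recommender system typically sees a few purchases from each user, drawn from a very large catalogue. To recommend well, it must pool information across users. How much data this takes is a basic question in the theory of collaborative filtering.

A standard setting for the question is the *mixture model* of Hofmann and Puzicha (1999), also known as probabilistic latent semantic analysis. There are $k$ unknown clusters, each a distribution over $n$ items. Each user $u$ has a personal mixture $A_u$ of the clusters and selects $s$ items from it. An algorithm sees the selections and recommends an item $i_u$ to each user. It is *$\varepsilon$-optimal* if
$$\mathbb E\sum_u A_{u i_u}\ \ge\ (1-\varepsilon)\sum_u\max_i A_{ui}.\tag{1}$$
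This benchmark is demanding. A user's best item may have probability $O(1/n)$, in which case the user has probably never selected it.

Kleinberg and Sandler (2004) showed that the benchmark can be met with $s$ independent of the size of the system, even when clusters overlap. Their guarantee involves two parameters of the clusters, *independence* and *imbalance*, and one parameter of the population, *user non-degeneracy*. Their data requirement is exponential in some of the parameters. They asked whether good recommendations are possible without user non-degeneracy, and whether the data requirement can be made polynomial.¹

We make three contributions.

- **We remove the assumption on the users.** Our algorithm runs in polynomial time, needs to know only $k$, and works for every population. It estimates the rows $A_u$ in the maximum norm even when the clusters are not identifiable (Sections 4.1–4.2).

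- **We show that polynomially much data suffices.** In particular, $O(n\log n)$ users with $O(k^3\rho^2/(\Gamma\varepsilon)^2)$ selections each are enough. The hidden constants are absolute (Section 4.3).

- **We prove matching lower bounds.** For large $n$, our number of selections per user and our total number of selections are optimal in every parameter. When $\Gamma\le k^{-1/2}$, or when $\log n\ge(k\rho/\Gamma)^2$, we determine the whole set of feasible pairs $(m,s)$ up to absolute constants (Section 4.4).

¹ We paraphrase their bounds and questions from memory. None of our proofs depends on them.

## 2 Related Work

**Recommendation in mixture models.** Kumar et al. (2001) introduced the comparison of a recommender with a better-informed benchmark in a probabilistic model. Kleinberg and Sandler (2003) gave convergent algorithms for disjoint clusters. The closest work to ours is Kleinberg and Sandler (2004), which handles overlapping clusters through a generalized pseudoinverse with bounded entries. We know of no later improvement for benchmark (1) in the general model.

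**Topic models.** Efficient recovery of the clusters is well understood under anchor-word assumptions and a well-conditioned population (Arora et al., 2012; Bing et al., 2020; Ke and Wang, 2024). Arora et al. (2016) infer one user's mixture under a condition closely related to $\ell^1$-independence, but take the clusters as known. We make none of these assumptions.

**Low-rank distributions.** Huang et al. (2018), Jain and Orlitsky (2020) and Chhor et al. (2024) estimate low-rank probability matrices in total variation. The last two need no conditioning assumption and are optimal up to logarithms. Accuracy in total variation does not identify a user's best item, as Example 3.2 shows.

**Spectral tools.** Grothendieck's inequality was applied to sparse random matrices by Guédon and Vershynin (2016) and Le et al. (2017). Jain and Orlitsky (2020) combine it with the repeated removal of rows that dominate the singular vectors. Our reweighting step is a soft relative of theirs. Removing the diagonal bias of a Gram matrix is a known way to improve subspace estimates for rectangular matrices (Florescu and Perkins, 2016; Cai et al., 2021).

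**Linear maps with small entries.** Zhang et al. (2023) write singular value thresholding as one linear map applied to every row, and bound its Lipschitz constant through the size of its entries under an incoherence assumption. We use this viewpoint on the columns. In place of incoherence, we obtain small entries from $\ell^1$ Lewis weights (Lewis, 1978), computed by the iteration of Cohen and Peng (2015).

## 3 Problem Statement

### 3.1 Setup

An instance consists of a *cluster matrix* $W\in\mathbb R^{k\times n}$ and a *preference matrix* $P\in\mathbb R^{m\times k}$. The rows of both are probability vectors. Let $A=PW$, with rows $A_u$. User $u$ makes $s$ selections from $A_u$, and all selections are independent. The optimal utility and the regret are
$$\mathrm{OPT}=\sum_u\|A_u\|_\infty,\qquad R=\mathrm{OPT}-\sum_u A_{ui_u}.$$
Thus (1) says that $\mathbb ER\le\varepsilon\,\mathrm{OPT}$.

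**Notation.** For a matrix $B$, we write $\|B\|$ for the spectral norm, $\|B\|_1=\sum_{i,j}|B_{ij}|$, and $\|B\|_\square=\max x^\top By$, where $x$ and $y$ range over sign vectors. The diagonal matrix with diagonal $a$ is $D_a$. The symbols $C$, $c_0$, $\lesssim$ and $\gtrsim$ involve only positive absolute constants. We assume $n\ge2$ and treat the singular value decomposition (SVD) as a polynomial-time primitive.

### 3.2 Independence and Imbalance

The following parameters are those of Kleinberg and Sandler (2004).

**Definition 3.1 (Independence).** The independence of $W$ is $\min_{x\ne0}\|x^\top W\|_1/\|x\|_1$. It equals $1$ for disjoint clusters and $0$ for linearly dependent ones.

**Definition 3.2 (Imbalance).** Let $w^+=\max_c\|W_c\|_\infty$ and $w^-=\min_c\|W_c\|_\infty$. The imbalance of $W$ is $w^+/w^-$.

**Problem statement.** Let $\mathcal M(k,\Gamma,\rho)$ contain all instances with $k$ clusters, independence at least $\Gamma$, and imbalance at most $\rho$. The matrix $P$ is arbitrary. For which $m$, $n$ and $s$ is some algorithm $\varepsilon$-optimal on every instance in this class?

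### 3.3 Examples

**Example 3.1 (Degenerate users).** User non-degeneracy is the analogue of Definition 3.1 for a normalization of $P$. It vanishes when the columns of $P$ are linearly dependent, for instance when all users mix two genres in the same proportion. The data may then fail to determine even the span of the clusters. Our class includes these populations and all their perturbations.

**Example 3.2 (Total variation is not enough).** Suppose that $A_u$ gives probability $2/(n+1)$ to one item and $1/(n+1)$ to the others. Moving the extra mass to a wrong item produces an estimate with $\ell^1$ error $O(1/n)$. The resulting recommendation loses half of the utility.

## 4 Main Results

Section 4.1 describes the algorithm, and Section 4.2 bounds its estimation error. Sections 4.3 and 4.4 give the sufficient and necessary amounts of data. All proofs are in the Appendix.

### 4.1 The Algorithm

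Split each user's selections into four batches of size $t=\lfloor s/4\rfloor$. For $j=0,1,2,3$, let $Z^j\in\mathbb R^{m\times n}$ hold the empirical frequencies of batch $j$, so that $\mathbb EZ^j=A$.

1. **Compare users.** Set $\nu_i=\frac1n+\frac1m\sum_uZ^0_{ui}$ and $G=Z^1D_\nu^{-1}(Z^2)^\top$.

2. **Truncate the SVD, with reweighting.** If $m\le4k$, set $L=G$. Otherwise, start from $a=b=(1,\dots,1)\in\mathbb R^m$ and run $\lfloor8m/k\rfloor+1$ rounds. In each round:
   - Compute the rank-$4k$ truncated SVD $U\Sigma V^\top$ of $D_a^{-1/2}GD_b^{-1/2}$.
   - Record the candidate $D_a^{1/2}U\Sigma V^\top D_b^{1/2}$. Its score is the $4k$-th singular value.
   - For every $u$, add $\|U_u\|_2^2$ to $a_u$ and $\|V_u\|_2^2$ to $b_u$, where $U_u$ and $V_u$ are rows.

   Let $L$ be a candidate with the smallest score.

3. **Build a projection with small entries.** Let $S$ be the column space of $L$. Let $x_1,\dots,x_m$ be the rows of a matrix whose columns are an orthonormal basis of $S$. Ignoring zero rows, define
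$$M_\lambda=\sum_v x_vx_v^\top/\lambda_v,\qquad \Phi(\lambda)_u=(x_u^\top M_\lambda^{-1}x_u)^{1/2}.$$
Start from $\lambda_u=\|x_u\|_2$. Iterate $\lambda\leftarrow\Phi(\lambda)$ until $\lambda$ and $\Phi(\lambda)$ agree entrywise within a factor $2^{1/4}$. Set $\Pi_{uv}=x_u^\top M_\lambda^{-1}x_v/\lambda_v$, with $\Pi_{uv}=0$ if $x_u$ or $x_v$ is zero.

4. **Recommend.** Set $\hat A=\Pi Z^3$, and recommend to user $u$ an item that maximizes $\hat A_{ui}$.

The last step applies the same map $\Pi$ to every item's column of fresh data. As a result, given $\Pi$, the bias of each estimated row lies exactly in the span of the clusters. Within that span, small $\ell^1$ norm forces every entry to be small.

### 4.2 Estimation in the Maximum Norm

Let $\Lambda(A)$ be the maximum of $\|f\|_\infty/\|f\|_1$ over nonzero $f$ in the row space of $A$. For instances in $\mathcal M(k,\Gamma,\rho)$, we have $\Lambda(A)\le w^+/\Gamma$, because
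$$\|x^\top W\|_\infty\le w^+\|x\|_1\le(w^+/\Gamma)\|x^\top W\|_1 .$$

**Theorem 4.1.** *Let $A$ be any matrix of rank at most $k$ whose rows are probability vectors. If $s\ge4$ and $ms\ge Cn\log n$, then*
$$\mathbb E\sum_u\|\hat A_u-A_u\|_\infty\ \lesssim\ m\Lambda(A)\sqrt{\frac ks}\Big(1+\frac nm\Big)^{1/4}+\sqrt{\frac{k\,\mathrm{OPT}\log n}{s}}+\frac{k\log n}{s}.$$

The first term is the cost of locating the users relative to one another. The other two are the cost of evaluating the items. No singular value of $P$ or $A$ appears in the bound.

### 4.3 How Much Data Is Sufficient

From now on, $\varepsilon\in(0,1)$ and
$$s_*=\frac{k^3\rho^2}{\Gamma^2\varepsilon^2}.$$

**Corollary 4.2.** *The algorithm is $\varepsilon$-optimal on $\mathcal M(k,\Gamma,\rho)$ whenever*
$$s\ge Cs_*,\qquad ms\ge C\,\frac{kn\log n}{\varepsilon^2},\qquad ms^2\ge Cns_*^2.\tag{2}$$
*In particular, $s\ge Cs_*$ and $m\ge Cn\log n$ suffice.*

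Corollary 4.2 answers both questions from Section 1. Since $R\ge0$, Markov's inequality also gives $R\le\varepsilon\,\mathrm{OPT}$ with probability at least $1-\delta$ if (2) holds with $\varepsilon\delta$ in place of $\varepsilon$.

### 4.4 How Much Data Is Necessary

**Theorem 4.3.** *Let $m\ge k\ge3$, $\rho\ge2$, $\Gamma\le1/8$, $\varepsilon\le1/8$ and $n\ge C2^ks_*^4$. If some algorithm, with any running time, is $\varepsilon$-optimal on $\mathcal M(k,\Gamma,\rho)$, then*
$$s\ge c_0s_*,\qquad ms\ge c_0\,\frac{kn\log n}{\varepsilon^2},\qquad ms^2\ge \frac{c_0\,ns_*^2}{\max(1,k\Gamma^2)}.\tag{3}$$
*The first inequality holds even if the algorithm is given $W$.*

Thus $s_*$ is the optimal number of selections per user among bounds that do not depend on $n$. Given enough users, learning the clusters from data costs only a constant factor in this number.

## 5 Discussion

**Combining the results.** Each condition in (2) reflects a different task. The first lets us place a user within a known model. The second lets us find the best items for users who have been placed. The third lets us place users when the model must also be learned. Under the assumptions of Theorem 4.3, there are two regimes.

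**Very large catalogues.** If $\log n\ge(k\rho/\Gamma)^2$, the third condition follows from the first two, so (2) and (3) match. This covers the asymptotic setting in which the model parameters are fixed and the system grows. The total number of selections needed is then of order $kn\log n/\varepsilon^2$, whatever $\Gamma$ and $\rho$ are.

**Moderate catalogues.** If $\log n<(k\rho/\Gamma)^2$, the third condition can bind. At $s\asymp s_*$, it asks for about $n$ users. Each doubling of $s$ then divides the required number of users by four, until the second condition takes over. This trade-off is optimal when $\Gamma\le k^{-1/2}$.

**What remains open.** For moderate catalogues with $\Gamma>k^{-1/2}$, the third conditions in (2) and (3) differ by the factor $k\Gamma^2$. Also, our lower bound takes $n$ exponential in $k$. The upper bound holds for all $n$, but fewer selections may suffice for smaller catalogues.

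## 6 Conclusion

Near-optimal recommendation in the mixture model needs no assumption on the user population, and it needs only polynomial data and time. The algorithm never recovers the clusters. It learns one low-rank linear map with small entries and applies it to fresh observations of each item. For large catalogues, its data requirements are optimal up to absolute constants.

## A Appendix

### A.1 Standard Facts

Besides the Chernoff, Bernstein, Khintchine and Fano inequalities, we use the following. See Pisier (2012) for (F1), and Boucheron et al. (2013) for (F2) and (F3).

**(F1) Grothendieck factorization.** For every real matrix $B$, there are probability vectors $\alpha,\beta$ such that, for all $x,y$,
$$|x^\top By|\le2\|B\|_\square\Big(\sum_i\alpha_ix_i^2\Big)^{1/2}\Big(\sum_j\beta_jy_j^2\Big)^{1/2}.$$
Consequently, $\sum_{i,j}B_{ij}\langle y_i,z_j\rangle\le2\|B\|_\square$ for vectors of Euclidean norm at most $1$. If $B$ is square, then $|x^\top Bx|\le2\|B\|_\square\sum_i\pi_ix_i^2$ with $\pi=(\alpha+\beta)/2$.

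**(F2) Maximal inequality.** Suppose that each of $X_1,\dots,X_N$ is a sum of independent centered terms bounded by $b$ in absolute value, with total variance at most $v$. Then $\mathbb E\max_j|X_j|\lesssim\sqrt{v\log 2N}+b\log2N$.

**(F3) Symmetrization and contraction.** For independent bounded random vectors $f_u$, independent uniform signs $e_u$, and a bounded set of vectors $h$,
$$\mathbb E\sup_h\sum_u\big(|\langle f_u,h\rangle|-\mathbb E|\langle f_u,h\rangle|\big)\le2\,\mathbb E\sup_h\sum_ue_u\langle f_u,h\rangle .$$

**(F4) Information in signs.** A sign with mean $b$ has Kullback–Leibler (KL) divergence between $b^2/2$ and $b^2$ from a uniform sign. Mutual information is superadditive over independent coordinates. Hence, for a uniform sign vector $\xi$ and any $X$,
$$\mathbb E\,\|\mathbb E[\xi\mid X]\|_2^2\le2I(\xi;X).$$

### A.2 Proof of Theorem 4.1

We begin with three lemmas. The first two are deterministic and concern Steps 2 and 3 of the algorithm.

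**Lemma A.1.** *The matrix $L$ has rank at most $4k$, and $\|G-L\|_\square\le462\|G-H\|_\square$ for every $H$ of rank at most $2k$.*

*Proof.* We may assume $m>4k$. Apply (F1) to $G-H$, and set $a^*_u=1+m\alpha_u$ and $b^*_u=1+m\beta_u$. Each of these vectors sums to $2m$, and
$$\|D_{a^*}^{-1/2}(G-H)D_{b^*}^{-1/2}\|\le\tau:=2\|G-H\|_\square/m.\tag{4}$$
In a given round, let $I=\{u:a_u<a^*_u\}$ and $J=\{u:b_u<b_u^*\}$. Write $Q_I$ for the coordinate projection onto $I$, and similarly for other sets. Put $\ell=\|Q_IU\|_F^2+\|Q_JV\|_F^2$.

The nonnegative potential
$$\sum_u(a_u^*+1-a_u)_++\sum_u(b^*_u+1-b_u)_+$$
starts at $4m$. Each increment of a weight lies in $[0,1]$, so the potential falls by at least $\ell$ in that round. Therefore some round has $\ell<k/2$. We show that its score $\sigma$ is at most $7\tau$.

In that round, write $T=D_a^{-1/2}GD_b^{-1/2}=U\Sigma V^\top+T'$, where $\|T'\|\le\sigma$ and $T'V=0$. Let $S_U,S_V\subseteq\mathbb R^{4k}$ be spanned by the eigenvectors of $U^\top Q_IU$ and $V^\top Q_JV$, respectively, with eigenvalues at most $1/4$. Their codimensions sum to at most $4\ell<2k$. By counting dimensions, there is a unit vector $y\in S_V$ such that $x=Q_{J^c}Vy$ satisfies
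$$z:=\Sigma V^\top x\in S_U\qquad\text{and}\qquad HD_b^{-1/2}x=0 .$$

We have $\|x\|_2\le 1$, $a\ge a^*$ outside $I$, and $b\ge b^*$ outside $J$. Thus (4) gives $\|Q_{I^c}Tx\|_2\le\tau$.

In the other direction, $\|V^\top x\|_2\ge\langle y,V^\top x\rangle=1-\|Q_JVy\|_2^2\ge3/4$, so $\|z\|_2\ge3\sigma/4$. Since $z\in S_U$, we have $\|Q_{I^c}Uz\|_2\ge\frac{\sqrt3}2\|z\|_2$. Also, $\|T'x\|_2=\|T'Q_JVy\|_2\le\sigma/2$. It follows that
$$\tau\ge\Big(\frac{3\sqrt3}8-\frac12\Big)\sigma\ge\frac\sigma7 .$$

The selected round therefore has score at most $7\tau$. The weights used in any round satisfy $\sum_ua_u=\sum_ub_u\le m+4k\cdot8m/k=33m$. Hence $\|G-L\|_\square\le33m\cdot7\tau$. ∎

**Lemma A.2.** *For a subspace $S$ of dimension $d$, Step 3 stops after $O(\log\log(m+2))$ iterations. The matrix $\Pi$ fixes every vector of $S$. After rescaling $\lambda$, it can be written as $\Pi_{uv}=\lambda_u\langle y_u,y_v\rangle$, where*
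$$\lambda_u\ge0,\qquad\sum_u\lambda_u\le2d,\qquad\|y_u\|_2\le1,\qquad\sum_u\lambda_uy_uy_u^\top=I_d.\tag{5}$$
*Moreover, $\|\Pi B\|_1\le2\sqrt{2d}\,\|B\|_\square$ for every matrix $B$ with $m$ rows.*

*Proof.* The map $\Phi$ is monotone and homogeneous of degree $1/2$. It therefore contracts the distance $\max_u|\log(\lambda_u/\lambda'_u)|$ by a factor of two. Initially $I_d\preceq M_\lambda\preceq mI_d$, so the distance from $\lambda$ to $\Phi(\lambda)$ is at most $\frac12\log m$. This bounds the number of iterations. The formula for $\Pi$ shows that it fixes the chosen basis of $S$.

The identity $\sum_u\Phi(\lambda)_u^2/\lambda_u=d$ gives $\sum_u\lambda_u\le\sqrt2\,d$ at termination. Replace $\lambda$ by $\sqrt2\lambda$, which leaves $\Pi$ unchanged. Now $\Phi(\lambda)\le\lambda$ and $\sum_u\lambda_u\le2d$. Set $y_u=M_\lambda^{-1/2}x_u/\lambda_u$, and set $\lambda_u=0$ and $y_u=0$ for zero rows. This gives (5).

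For the last claim, let $g_i=\sum_vB_{vi}y_v$. By Cauchy–Schwarz and (5),
$$\|\Pi B\|_1=\sum_i\sum_u\lambda_u|\langle y_u,g_i\rangle|\le\sqrt{2d}\sum_i\|g_i\|_2 .$$
Omitting zero vectors, $\sum_i\|g_i\|_2=\sum_{v,i}B_{vi}\langle y_v,g_i/\|g_i\|_2\rangle\le2\|B\|_\square$ by (F1). ∎

Applying Lemma A.2 to the column space of $B$ itself gives
$$\|B\|_1\le2\sqrt{2\operatorname{rank}B}\;\|B\|_\square.\tag{6}$$

**Lemma A.3.** *Let $\Delta$ be the minimum of $\|A-A'\|_\square$ over matrices $A'$ whose columns lie in $S$. Under the assumptions of Theorem 4.1,*
$$\mathbb E\Delta\lesssim\kappa:=\frac m{\sqrt t}\Big(1+\frac nm\Big)^{1/4}.$$

*Proof.* Let $\mu_i=\frac1m\sum_uA_{ui}$, and consider the events
$$\mathcal E_0=\{\nu_i\ge\mu_i/2\ \ \forall i\},\qquad\mathcal E_2=\Big\{\tfrac1m\textstyle\sum_uZ^2_{ui}\le2\mu_i+\tfrac1n\ \ \forall i\Big\}.$$
Only items with $\mu_i>2/n$ can violate $\mathcal E_0$. By the Chernoff and Bernstein inequalities, each event fails with probability at most $ne^{-mt/(4n)}$. Since $t\ge s/8$ and $ms\ge Cn\log n$, this probability is $\lesssim(mt)^{-1/2}$. Taking $A'=0$ shows that $\Delta\le m$ always. The failure events thus contribute $\lesssim\kappa$ to $\mathbb E\Delta$.

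Condition on a value of $Z^0$ in $\mathcal E_0$. Put $B=AD_\nu^{-1/2}$ and $F_j=(Z^j-A)D_\nu^{-1/2}$ for $j=1,2$.

*Step 1: one batch of noise.* For a fixed orthogonal projection $\Psi$ of rank $q$ on $\mathbb R^n$, let
$$\phi_j(\Psi)=\max_{x\in\{\pm1\}^m}\|\Psi F_j^\top x\|_2=\sup_{h=\Psi h,\ \|h\|_2\le1}\ \sum_u|\langle f_u,h\rangle|,$$
where the $f_u$ are the rows of $F_j$. These rows are independent and centered, and
$$\sum_u\mathbb Ef_uf_u^\top\preceq\frac mtD_\mu D_\nu^{-1}\preceq\frac{2m}tI_n .$$
Hence $\sum_u\mathbb E|\langle f_u,h\rangle|\le m\sqrt{2/t}$ and $\mathbb E\|\Psi\sum_ue_uf_u\|_2\le\sqrt{2mq/t}$. By (F3),
$$\mathbb E\phi_j(\Psi)\le\sqrt{2/t}\,\big(m+2\sqrt{mq}\big).\tag{7}$$

*Step 2: the product of two batches.* Let $\zeta=\|F_1F_2^\top\|_\square$, and fix $Z^2$ in $\mathcal E_2$. For sign vectors $x,y$,
$$x^\top F_1F_2^\top y=\sum_ux_u\langle Z_u^1-A_u,g\rangle,\qquad g=D_\nu^{-1/2}F_2^\top y .$$
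Here $|g_i|\le m(3\mu_i+1/n)/\nu_i\le7m$. The sum consists of $mt$ independent centered terms, one for each selection in batch 1. Each is bounded by $14m/t$, and their total variance is at most
$$\frac mt\sum_i\mu_ig_i^2\le\frac{2m}t\|F_2^\top y\|_2^2\le\frac{2m}t\phi_2(I_n)^2 .$$
Apply (F2) to the $4^m$ pairs $(x,y)$, then average over $Z^2$ using (7). We obtain
$$\mathbb E[\zeta\mathbf 1_{\mathcal E_2}]\lesssim\frac m{\sqrt t}\,\mathbb E\phi_2(I_n)+\frac{m^2}t\lesssim\kappa^2.\tag{8}$$

*Step 3: from $G$ to $A$.* We have $G=H+F_1F_2^\top$, where
$$H=(B+F_1)B^\top+BF_2^\top$$
has rank at most $2k$. By Lemma A.1 and the triangle inequality, $\|H-L\|_\square\le463\zeta$.

Let $\Psi$ project onto the row space of $B$, and write $\phi_j=\phi_j(\Psi)$. Note that $\|F_j\Psi F_j^\top\|_\square\le\phi_j^2$. Apply the square form of (F1) to $H-L$, $F_1\Psi F_1^\top$ and $F_2\Psi F_2^\top$. Let $\pi$ be the average of the three resulting probability vectors and the uniform one. With $\|x\|_\pi^2=\sum_u\pi_ux_u^2$, every $x$ satisfies
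$$|x^\top(H-L)x|\lesssim\zeta\|x\|_\pi^2,\qquad\|\Psi F_j^\top x\|_2\lesssim\phi_j\|x\|_\pi .$$
If $x\perp S$, then $x^\top L=0$, and so
$$\|B^\top x\|_2^2=x^\top(H-L)x-\langle\Psi F_1^\top x+\Psi F_2^\top x,\ B^\top x\rangle .$$
Solving the resulting quadratic inequality gives
$$\|B^\top x\|_2\lesssim(\sqrt\zeta+\phi_1+\phi_2)\|x\|_\pi\qquad\text{for all }x\perp S.\tag{9}$$

Let $Q$ be the orthogonal projection onto $D_\pi^{-1/2}S$. The columns of $A'=D_\pi^{1/2}QD_\pi^{-1/2}A$ lie in $S$. Given sign vectors $x,y$, put $x'=D_\pi^{-1/2}(I_m-Q)D_\pi^{1/2}x$. Then $x'\perp S$, $\|x'\|_\pi\le1$, and
$$x^\top(A-A')y=\langle B^\top x',D_\nu^{1/2}y\rangle .$$
Since $\sum_i\nu_i=2$, inequality (9) yields $\Delta\lesssim\sqrt\zeta+\phi_1+\phi_2$. Take expectations on $\mathcal E_2$. Use (8) and Jensen's inequality for the first term, and (7) with $q=\operatorname{rank}B\le m$ for the others. ∎

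**Proof of Theorem 4.1.** Write $\hat A-A=(\Pi A-A)+\Pi(Z^3-A)$. We bound the two parts separately.

*Bias.* Let $A'$ attain $\Delta$. Since $\Pi A'=A'$,
$$A-\Pi A=(A-A')-\Pi(A-A').$$
The matrix $A-A'$ has rank at most $5k$, so (6) and Lemma A.2 give $\|A-\Pi A\|_1\le12\sqrt k\,\Delta$. Every row of $A-\Pi A$ lies in the row space of $A$. By Lemma A.3,
$$\mathbb E\sum_u\|(A-\Pi A)_u\|_\infty\le\Lambda(A)\,\mathbb E\|A-\Pi A\|_1\lesssim\Lambda(A)\sqrt k\,\kappa .$$

*Noise.* Condition on $Z^0,Z^1,Z^2$, which determine $\Pi$. The $(u,i)$ entry of $\Pi(Z^3-A)$ is a sum of $mt$ independent centered terms. By (5), each is bounded by $\lambda_u/t$. Their total variance is at most $\lambda_u^2\omega_u/t$, where
$$\omega_u=\sum_v\langle y_u,y_v\rangle^2\|A_v\|_\infty .$$
Again by (5), $\sum_u\lambda_u\le8k$ and
$$\sum_u\lambda_u\omega_u=\sum_v\|y_v\|_2^2\|A_v\|_\infty\le\mathrm{OPT}.$$
Apply (F2) to each row, followed by Cauchy–Schwarz:
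$$\mathbb E\sum_u\|(\Pi(Z^3-A))_u\|_\infty\lesssim\sum_u\lambda_u\Big(\sqrt{\frac{\omega_u\log n}t}+\frac{\log n}t\Big)\lesssim\sqrt{\frac{k\,\mathrm{OPT}\log n}t}+\frac{k\log n}t .$$
Adding the two bounds and using $t\ge s/8$ completes the proof. ∎

### A.3 Proof of Corollary 4.2

The recommendation maximizes $\hat A_{ui}$, so $R\le2\sum_u\|\hat A_u-A_u\|_\infty$. Every user puts weight at least $1/k$ on some cluster, which gives $\|A_u\|_\infty\ge w^+/(k\rho)$. Also, $\|A_u\|_\infty\ge1/n$. Hence
$$m\Lambda(A)\le(k\rho/\Gamma)\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{OPT}\ge m/n.$$
Conditions (2) imply the assumptions of Theorem 4.1, and that theorem gives
$$\frac{\mathbb ER}{\mathrm{OPT}}\lesssim\varepsilon\Big(\frac{s_*}s\Big)^{1/2}+\varepsilon\Big(\frac{ns_*^2}{ms^2}\Big)^{1/4}+\sqrt{\frac{kn\log n}{ms}}+\frac{kn\log n}{ms}.$$
Thus $\mathbb ER\le\varepsilon\,\mathrm{OPT}$ when $C$ is large enough. The last statement of the corollary follows from $s_*\ge k/\varepsilon^2$. ∎

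### A.4 Proof of Theorem 4.3

Let $\gamma=8\varepsilon\le1$. We use two random families of instances. In both, the listed sets of items are disjoint, and all unspecified weights are zero. The assumption $n\ge C2^ks_*^4$, together with $s_*\ge k\rho$, justifies each use of "$n$ is large" below.

**Lemma A.4.** *Under the assumptions of Theorem 4.3, $ms\gtrsim kn\log n/\varepsilon^2$.*

*Proof.* For $j\in[k-1]$ and $c\in[k]$, let $\chi_j(c)=\cos(\pi j(c-\frac12)/k)$. These vectors have zero sum, are mutually orthogonal, and have squared norm $k/2$.

Create $k$ *tag blocks* of $n_1=\lfloor n/(2k)\rfloor$ items and $k-1$ *candidate blocks* of $n_2=\lfloor n/(32k)\rfloor$ items. Independently choose a uniform item $i^*_j$ from each candidate block $j$. Let $w=8/n$.

Cluster $c$ gives weight $w(1+\gamma\chi_j(c))$ to each $i^*_j$, and weight $w$ to every other candidate. This uses mass at most $1/2$, and the amount does not depend on the chosen items. The remaining mass is spread uniformly over tag block $c$.

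The tag blocks show that the independence is at least $1/2$. In every cluster, the largest tag weight lies in $[1/(2n_1),1/n_1]$ and the largest candidate weight lies in $[w,2w]$. The imbalance is therefore at most $2$.

Divide the users as evenly as possible into $k-1$ types, so that each type has at most $3m/k$ users. A user of type $j$ has preferences $P_{uc}=(1+\chi_j(c))/k$. By orthogonality, this user selects $i^*_j$ with probability $w(1+\gamma/2)$ and every other candidate with probability $w$. Each tag has probability at most $2/(kn_1)\le w$, which does not depend on the chosen items.

Thus only users of type $j$ carry information about $i^*_j$. For two different values of $i^*_j$, the KL divergence per selection is
$$\frac{w\gamma}2\log\Big(1+\frac\gamma2\Big)\le\frac{2\gamma^2}n.$$
By Fano's inequality, a given user of type $j$ is recommended $i^*_j$ with probability at most
$$\frac{6ms\gamma^2/(kn)+\log2}{\log n_2}.$$
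Since $n$ is large, $n_2\ge\sqrt n$. If $ms\le c_0kn\log n/\varepsilon^2$ with $c_0$ small, this probability is at most $1/2$.

Any other recommendation loses at least a fraction $\gamma/3$ of that user's optimum. The value $\mathrm{OPT}$ is constant over the family, and the average regret is at least $(\gamma/6)\mathrm{OPT}>\varepsilon\,\mathrm{OPT}$. This contradicts $\varepsilon$-optimality. ∎

**Proof of Theorem 4.3.** Lemma A.4 gives the second inequality in (3). If $s>s_*^2$, the first is immediate, and the third follows from the second. We may therefore assume $s\le s_*^2$.

*Step 1: the clusters.* Let
$$h=\min\{\lfloor k/3\rfloor,\lfloor(8\Gamma)^{-2}\rfloor\},\qquad g=\lfloor k/(3h)\rfloor,\qquad d=gh,\qquad\alpha=8\Gamma\sqrt h .$$
Then $h\ge1$, $k/6\le d\le k/3$ and $\alpha\le1$. Partition $[d]$ into $g$ groups of size $h$. There are $2d$ *heavy* clusters $(c,\eta)\in[d]\times\{\pm1\}$ and $k-2d$ *light* clusters. The items are as follows.

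- Each group owns $N=\lfloor n/(8g)\rfloor$ *pairs* of items $(j,+),(j,-)$. Note that $gN\ge n/16$.
- Each index $c\in[d]$ and each light cluster owns a *tag block* of $\lfloor n/(4k)\rfloor$ items.
- Each light cluster owns one *peak* item.
- There is one *prize* item for each $\sigma\in\{\pm1\}^d$.

These fit among the $n$ items. For each pair $j$, independently draw a uniform vector $\xi_j\in\{\pm1\}^h$, indexed by the group that owns $j$. Let $w=24k/n$.

A light cluster spreads mass $1/2$ uniformly over all paired items, puts weight $w$ on its peak, and spreads the rest uniformly over its tag block.

The heavy cluster $(c,\eta)$ puts weight $(1\pm\eta\alpha\xi_{jc})/(4N)$ on item $(j,\pm)$, for each pair $j$ owned by the group of $c$. It puts weight $\rho w$ on each prize with $\sigma_c=\eta$. It spreads the rest uniformly over tag block $c$.

Since $n$ is large, each cluster puts mass between $1/4$ and $1/2$ on its tag block. Tag weights are at most $4k/n$, and paired weights are at most $1/(2N)\le w$. The imbalance is therefore exactly $\rho$.

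*Step 2: independence.* Call the vectors $(\xi_j)$ *balanced* if every sign pattern occurs at least $N2^{-h-1}$ times in every group. By Chernoff's bound, this fails with probability at most $g2^h\exp(-N2^{-h}/8)\le0.01$.

Assume balance, and fix $x\in\mathbb R^k$. Write $\delta_c=x_{c,+}-x_{c,-}$. The tag blocks contribute at least
$$\frac14\Big(\sum_c|x_{c,+}+x_{c,-}|+\sum_{\ell\text{ light}}|x_\ell|\Big)$$
to $\|x^\top W\|_1$. On a pair $j$ owned by group $K$, the two entries of $x^\top W$ differ by $\alpha\langle\delta_K,\xi_j\rangle/(2N)$. By balance and Khintchine's inequality, the pairs of group $K$ contribute at least
$$\frac\alpha4\,\mathbb E_\xi|\langle\delta_K,\xi\rangle|\ge\frac\alpha8\|\delta_K\|_2\ge\Gamma\|\delta_K\|_1 .$$
Since $|a+b|+|a-b|\ge|a|+|b|$, we get $\|x^\top W\|_1\ge\Gamma\|x\|_1$. Balanced instances thus belong to $\mathcal M(k,\Gamma,\rho)$.

*Step 3: the users.* Draw independent uniform vectors $\theta_u\in\{\pm1\}^d$, and collect them in $\Theta$. Let $p=6/(6+k\rho)$. User $u$ puts weight $p(1+\eta\gamma\theta_{uc})/(2d)$ on cluster $(c,\eta)$ and divides the remaining weight $1-p$ equally among the light clusters.

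Let $v=\rho wp/2$, which lies in $[36/n,72/n]$. Direct calculation gives the following probabilities for user $u$.

- Prize $\sigma$ has probability $v(1+\gamma\langle\sigma,\theta_u\rangle/d)$.
- A peak has probability at most $3w(1-p)/k=v$, and a tag has probability at most $24/n$.
- A pair $j$ has total probability $1/(2gN)\le8/n$. Given that it is selected, its sign has mean
$$\frac\beta{\sqrt h}\langle\theta_{u,K},\xi_j\rangle,\qquad\beta=8\Gamma p\gamma,$$
where $K$ is the group that owns $j$.

Note that $\beta\le1$ and $\beta^2\lesssim k/s_*$. Every item other than a prize has probability at most $v$, and $\mathrm{OPT}=mv(1+\gamma)$.

*Step 4: good recommendations reveal $\Theta$.* Set $\hat\theta_u=\sigma$ if user $u$ is recommended prize $\sigma$, and $\hat\theta_u=0$ otherwise. Let
$$r=\frac1{md}\sum_u\langle\hat\theta_u,\theta_u\rangle\in[-1,1].$$
By Step 3, $R\ge mv\gamma(1-r)\ge4\varepsilon(1-r)\,\mathrm{OPT}$. An $\varepsilon$-optimal algorithm therefore has $\mathbb Er\ge3/4$ on each balanced instance. Averaged over the whole family, $\mathbb Er\ge1/2$.

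Let $X$ be the algorithm's input. Cauchy–Schwarz and (F4) give $\mathbb Er\le\sqrt{2I(\Theta;X)/(md)}$. Hence
$$I(\Theta;X)\ge md/8.\tag{10}$$

*Step 5: the information in the data.* Define the *layout* by erasing from the data the sign of each paired item and the identity of each prize. Its law does not depend on $\Theta$ or on the $\xi_j$. Condition on the layout.

The mutual information is at most the expected KL divergence, given $\Theta$, between the law of the erased symbols and the uniform law. Given $\Theta$, the prize identities and the sign sequences of different pairs are independent, so their contributions add. Each prize contributes at most $\log(1+\gamma)\le1$. The expected number of selected prizes is $ms2^dv\le72ms2^d/n$.

Fix a pair $j$ owned by group $K$. Suppose that it is selected $N_j$ times, by users $u_1,\dots,u_{N_j}$, with signs $e_1,\dots,e_{N_j}$. Let $\bar\xi_l=\mathbb E[\xi_j\mid\Theta,e_1,\dots,e_{l-1}]$. By the chain rule and (F4), this pair contributes at most
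$$\sum_{l=1}^{N_j}\frac{\beta^2}h\,\mathbb E\langle\theta_{u_l,K},\bar\xi_l\rangle^2.\tag{11}$$
We bound the terms of (11) in two ways.

First, by Jensen's inequality, each term is at most $\frac{\beta^2}h\mathbb E\langle\theta_{u_l,K},\xi_j\rangle^2=\beta^2$. All pairs together then contribute at most $ms\beta^2$. This bound remains valid when $X$ includes $W$, since we can condition on the $\xi_j$ throughout.

Second, suppose that $X$ consists of the selections alone and that $u_l\notin\{u_1,\dots,u_{l-1}\}$. Then $\bar\xi_l$ depends only on the earlier users' vectors and signs, so it is independent of $\theta_{u_l}$. By (F4), the $l$-th term equals
$$\frac{\beta^2}h\,\mathbb E\|\bar\xi_l\|_2^2\le\frac{2\beta^2}h\,I(\xi_j;e_1,\dots,e_{l-1}\mid\Theta)\le\frac{2\beta^4(l-1)}h .$$
The last inequality holds because, given $\Theta$ and $\xi_j$, the signs are independent and each has expected divergence at most $\beta^2$ from uniform. These terms sum to at most $\beta^4N_j(N_j-1)/h$. Averaging over the layout,
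$$\mathbb E\sum_jN_j(N_j-1)\le\frac{(ms)^2}{4gN}\le\frac{4(ms)^2}n .$$
The remaining terms arise when a user selects the same pair again. Each is at most $1$, and their expected number is at most $m\binom s2/(4gN)\le2ms^2/n$.

Combining these bounds gives
$$\frac{I(\Theta;X)}{md}\le\frac{72s2^d+2s^2}n+\min\Big\{\frac{s\beta^2}d,\ \frac{4\beta^4ms^2}{nhd}\Big\}.$$
When $W$ is given, the same inequality holds with only the first entry of the minimum.

Since $s\le s_*^2$ and $n\ge C2^ks_*^4$, the first fraction is at most $1/16$. By (10), each entry of the minimum is at least $1/16$. Using $\beta^2\lesssim k/s_*$ and $d\ge k/6$, we conclude that
$$s\ge\frac d{16\beta^2}\gtrsim s_*,\qquad ms^2\ge\frac{nhd}{64\beta^4}\gtrsim ns_*^2\,\frac hk\gtrsim\frac{ns_*^2}{\max(1,k\Gamma^2)} .$$
These are the first and third inequalities in (3). ∎
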